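# Nearly Tight Bounds for Scaling M-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricting an M-convex function to a coarser lattice can destroy its M-convexity. This paper asks whether some other M-convex function on the coarse lattice can reproduce its minimizers under linear perturbations. For an integer-valued M-convex function of n variables with bounded domain, we construct one whose error is O(n³R) coarse units for all perturbations whose coefficients differ by at most R, where R ≥ 1. For every fixed n ≥ 6 this is optimal up to a factor O(log² R), for every scaling factor. If only integer perturbations are tested and the coarse function may be real-valued, an error of $R^{1/7}$ is still unavoidable for large R. An error bounded in terms of n alone is possible if and only if n ≤ 3.

**Key words.** discrete convex function; M-convex function; capacity scaling; submodular flow; discrepancy

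## 1 Introduction

M-convex and L-convex functions are the two mutually conjugate classes on which discrete convex analysis is built [14]. The M-convex submodular flow problem of Murota [13] asks for an integer flow that minimizes a linear arc cost plus an M-convex function of the boundary. It contains the submodular flow problem of Edmonds and Giles [2] and valuated matroid intersection. In economics, an M-convex function of n variables is, up to sign, a strong substitutes valuation of n − 1 indivisible goods [9, 18].

A classical way to handle large capacities, going back to Edmonds and Karp [3], is to measure flow in units of α and to solve a coarser problem first. For submodular flows, Iwata [6] found a coarse problem of the same kind as the original. If ρ is a submodular function on a set V of n elements, then so is

$$X\mapsto \lfloor \rho(X)/\alpha\rfloor+|X|\,|V\setminus X|. \tag{1.1}$$

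The second term is the cut function of a complete graph of relaxation arcs, which also underlie the algorithm of Fleischer, Iwata and McCormick [4]. The error of (1.1), counted in coarse units, depends only on n. For L-convex functions no correction is needed, and this is the basis of the conjugate scaling of Iwata and Shigeno [8].

For an M-convex function f, however, $y\mapsto f(\alpha y)$ need not be M-convex; see [15], and [12] for the similar behavior of integrally convex functions. Moriguchi and Murota [10] therefore confined their capacity scaling algorithm to functions for which it is. Iwata, Moriguchi and Murota [7] treated all M-convex functions by leaving f unscaled and relaxing the optimality conditions. These works leave open whether the difficulty lies only in the formula $f(\alpha y)$. Naive rounding fails for submodular functions too, and (1.1) repairs it.

This paper shows that no comparable repair exists for M-convex functions, and determines almost exactly what can be achieved. We allow *any* M-convex function φ as the coarse version of f. We say that φ has error at most E if, for each potential p under consideration, α times each minimizer of $\phi-\langle p,\cdot\rangle$ is within $\ell_1$-distance αE of a minimizer of $f-\langle p,\cdot\rangle$. The *spread* of p is the difference between its largest and smallest components. For integer-valued f with bounded domain and every integer α ≥ 2, we prove the following.

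- There is an explicit integer-valued φ whose error is at most $n^3(R+3)$ over the potentials of spread at most R, simultaneously for all R (Theorem 3.2).
- For n ≥ 6, some f forces an error $\Omega(R/\log^2R)$ over these potentials. If φ is integer-valued, integer potentials already force this error (Theorem 4.4).
- For n ≥ 6 and large R, some f forces an error above $R^{1/7}$ even when φ is real-valued and only integer potentials are tested (Theorem 4.6).
- Error 9 over all potentials is attainable for n ≤ 3, whereas the error is unbounded for each n ≥ 4 (Theorems 3.1 and 5.2).

The hard functions in the second and third statements have marginal costs at most R and domains of diameter at most αR³. Hence, already for n = 6 and α = 2, the error cannot be bounded by a polynomial in the bit lengths of these numbers. In economic terms, a strong substitutes valuation of five goods can be far from every strong substitutes valuation of the same goods sold in pairs.

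The lower bounds concern a function φ that is chosen from f and α before the potential is known, as in [6, 10]. They do not restrict algorithms, such as that of [7], which never form a coarse function. We do not obtain a faster flow algorithm. We also leave open the growth rate for n = 4, 5, the best exponent in the third statement, and the best bound in terms of the diameter alone.

The upper bound transfers the idea of (1.1) to the conjugate function. The lower bounds rest on the fact that a monotone integer sequence in a short interval is constant at most of its steps. By repeating a configuration many times, we can therefore force φ to satisfy certain equations exactly in one copy. For n = 6 the equations are written in a three-way table, in the spirit of the universality of such tables shown by De Loera and Onn [1]. They come from a chain of Möbius strips, a standard device for producing large integers in homology (see [16]). For n = 4 the obstruction is Schmidt's discrepancy theorem [17].

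Section 2 collects the facts we need and defines scalings. Section 3 constructs scalings. Sections 4 and 5 prove the lower bounds for six and four variables, respectively.

## 2 M-convex Functions and Their Scalings

### 2.1 M-convex Functions and Their Conjugates

Let V be a set of n ≥ 2 elements. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, $\chi_v$ for $\chi_{\{v\}}$, and $x(X)$ for $\sum_{v\in X}x(v)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain dom f is M-convex if it has the following property.

**(M-EXC)** For $x,x'\in\operatorname{dom}f$ and u with $x(u)>x'(u)$, there is v with $x(v)<x'(v)$ such that

$$f(x)+f(x')\ge f(x-\chi_u+\chi_v)+f(x'+\chi_u-\chi_v).$$

The *marginal costs* of f are the finite values of $|f(x-\chi_u+\chi_v)-f(x)|$ for $x\in\operatorname{dom}f$. M-convexity is preserved by restriction to a box and, for bounded domains, by aggregating several variables into their sum [14, Theorem 6.13].

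For a potential $p\in\mathbf R^V$, put

$$f[-p]=f-\langle p,\cdot\rangle,\qquad B_f(p)=\arg\min f[-p].$$

The conjugate of f is $g(p)=\sup_x\{\langle p,x\rangle-f(x)\}$. If dom f is bounded, g is convex and piecewise linear. Its derivative at p in the direction $\chi_X$ is then the integer $\max\{x(X)\mid x\in B_f(p)\}$.

A function on a lattice is submodular if $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$. On a distributive lattice with finite intervals, it suffices to check this when p and q both cover $p\wedge q$. A submodular function on $\mathbf Z^V$ that is affine with a fixed slope in the direction $\mathbf 1=\chi_V$ is called L-convex.

**Theorem 2.1** ([14, Theorems 6.45, 8.4, 8.12]).

(a) *The conjugate of an M-convex function with bounded domain is submodular on $\mathbf R^V$.*

(b) *With p restricted to $\mathbf Z^V$, conjugation is a bijection between integer-valued M-convex functions and integer-valued L-convex functions. Its inverse is given by the same formula.* □

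For a submodular $\rho:2^V\to\mathbf Z$ with $\rho(\emptyset)=0$, the base polyhedron is

$$\mathbf B(\rho)=\{x\in\mathbf R^V\mid x(V)=\rho(V),\ x(X)\le\rho(X)\ (X\subseteq V)\}.$$

We use two standard facts [5].

**(F1)** For a chain $\emptyset=X_0\subset\dots\subset X_k=V$, the face of $\mathbf B(\rho)$ on which every $X_j$ is tight is nonempty and integral. It is the base polyhedron of

$$X\mapsto\sum_{j=1}^k\big[\rho(X_{j-1}\cup(X\cap X_j))-\rho(X_{j-1})\big].$$

**(F2)** If $z\in\mathbf Z^V$ and $z(V)=\rho(V)$, the $\ell_1$-distance from z to $\mathbf B(\rho)\cap\mathbf Z^V$ is $2\max_X\{z(X)-\rho(X)\}$.

**Lemma 2.2.** *Let f be an integer-valued M-convex function with conjugate g. Let $p\in\mathbf Z^V$ be such that $g(p+\chi_X)$ is finite for all $X\subseteq V$, and put $g_p(X)=g(p+\chi_X)-g(p)$. Let $\mathcal C$ be a possibly empty chain of subsets, and let $p'=p+\sum_{X\in\mathcal C}\lambda_X\chi_X$, where the $\lambda_X$ are positive with sum less than 1. Then*

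$$B_f(p')=\{x\in\mathbf B(g_p)\cap\mathbf Z^V\mid x(X)=g_p(X)\ (X\in\mathcal C)\}. \tag{2.1}$$

*This set is nonempty and is contained in $B_f(p+\chi_X)$ for each $X\in\mathcal C$.*

*Proof.* We have $x\in B_f(p)$ if and only if p minimizes $g-\langle\cdot,x\rangle$ on $\mathbf Z^V$. By the local optimality criterion for L-convex functions, this means $x\in\mathbf B(g_p)$; see [7, Lemma 2.8].

Such an x also lies in $B_f(p+\chi_X)$ if and only if $x(X)=g_p(X)$. Thus the right-hand side of (2.1) is the set of common minimizers of $f[-p]$ and the functions $f[-p-\chi_X]$ for $X\in\mathcal C$. It is nonempty by (F1). Since $f[-p']$ is a convex combination of these functions with positive coefficients, its minimizers are exactly the common ones. □

### 2.2 Scalings

From now on, the function f to be scaled is integer-valued and M-convex, and its domain is a bounded subset of $\{x\mid x(V)=0\}$. This is the setting of [7]. The scaling factor α is an integer with α ≥ 2. We write

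$$P_R=\{p\in\mathbf R^V\mid p(u)-p(v)\le R\ \ (u,v\in V)\}.$$

An M-convex function $\phi:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is an *α-scaling of f over $P\subseteq\mathbf R^V$ with error at most E* if the following holds.

**(S)** For each $p\in P$, the set $B_\phi(p)$ is nonempty, and for each $y\in B_\phi(p)$ there is $x\in B_f(p)$ with $\|\alpha y-x\|_1\le\alpha E$.

To see why this is the relevant condition, consider the M-convex submodular flow problem on a digraph (V, A) with m arcs and integer data b, c, d:

$$\text{minimize }\ \sum_{a\in A}d(a)\xi(a)+f(\partial\xi)\quad\text{subject to }\ b\le\xi\le c,\ \ \xi\in\mathbf Z^A.$$

Here $\partial\xi(v)$ is the net flow leaving v. Put $d_p(u,v)=d(u,v)+p(u)-p(v)$. A potential p certifies the optimality of a feasible flow ξ if $\partial\xi\in B_f(p)$, if $\xi(a)=b(a)$ whenever $d_p(a)>0$, and if $\xi(a)=c(a)$ whenever $d_p(a)<0$ [13]. The *coarse problem* has data $\lfloor b/\alpha\rfloor$, $\lceil c/\alpha\rceil$, d and φ.

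On a complete digraph with large capacities and $d(u,v)=p(v)-p(u)$, the objective is $f[-p](\partial\xi)$. A proximity theorem between the two problems therefore requires (S) for integer potentials. The converse is as follows.

**Proposition 2.3.** *Suppose that the original problem is feasible, that (S) holds, and that an optimal flow η of the coarse problem is certified by $p\in P\cap\mathbf Z^V$. Then the original problem has an optimal flow $\xi^*$ with $\|\xi^*-\alpha\eta\|_\infty\le\alpha(E/2+m+1)$.*

*Proof.* Truncate αη to the bounds b and c, obtaining ξ. This changes each arc by less than α, and ξ satisfies the arc conditions for p. By (S), some $x\in B_f(p)$ has $\|x-\partial\xi\|_1\le\alpha(E+2m)$. From (x, ξ, p), the successive shortest path algorithm [10], [7, Section 3] reaches an optimal flow after $\|x-\partial\xi\|_1/2$ unit augmentations. □

Three observations will be used in the lower bounds.

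**(O1)** We may assume that dom φ is bounded. By (S), the sets $B_\phi(p)$ for $p\in P$ lie in one box, and we can restrict φ to it.

**(O2)** A lower bound for one value of n holds for all larger values. Extend f by new variables fixed at zero. Given a scaling of the extension, aggregate the new variables with one old variable. This gives a scaling of f with no larger error, because copying a component of p preserves its spread and integrality.

**(O3)** Let J be a positive integer. If φ is a scaling of Jf over $P_{JR}\cap\mathbf Z^V$, then φ/J is a scaling of f over $P_R\cap J^{-1}\mathbf Z^V$ with the same error.

## 3 Construction of Scalings

With at most three variables, restriction to a coarser lattice works.

**Theorem 3.1.** *If n ≤ 3, then f has an α-scaling over $\mathbf R^V$ with error at most 9.*

*Proof.* Take $x_0\in\operatorname{dom}f$ and $y_0\in\mathbf Z^V$ with $y_0(V)=0$ and $\|\alpha y_0-x_0\|_\infty<\alpha$. Put $\phi(y)=f(x_0+\alpha(y-y_0))/\alpha$.

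Let $x,x'\in\operatorname{dom}f$ satisfy $x-x'\in\alpha\mathbf Z^V$ and $x(u)>x'(u)$. Since n ≤ 3, either $x-x'$ has exactly one negative component v, or u is its only positive component. In the first case, apply (M-EXC) to u repeatedly, α times; the partner is always v. In the second case, choose any negative component v and do the same with x and x′ interchanged; the partner is always u. Thus φ satisfies (M-EXC).

For $y\in B_\phi(p)$, no step $\alpha(\chi_v-\chi_u)$ from $x_0+\alpha(y-y_0)$ decreases $f[-p]$. By the proximity theorem [11], [14, Theorem 6.37], such a point is within $\ell_\infty$-distance $(n-1)(\alpha-1)$ of a minimizer of $f[-p]$. Hence αy is within $\ell_\infty$-distance 3α of that minimizer. □

For general n we round the conjugate g of f and add relaxation arcs with a quadratic cost. For $p\in\mathbf Z^V$, define

$$\psi(p)=\Big\lfloor\frac{g(p)}{\alpha}\Big\rfloor+\sum_{\{u,v\}\subseteq V}\binom{|p(u)-p(v)|+1}{2}. \tag{3.1}$$

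If f is the indicator function of $\mathbf B(\rho)\cap\mathbf Z^V$, then $\psi(\chi_X)$ is exactly (1.1).

**Theorem 3.2.** *The function ψ is L-convex. Its conjugate φ is an integer-valued α-scaling of f over $P_R$ with error at most $n^3(R+3)$, for every R ≥ 0.*

*Proof.* Clearly $\psi(p+\mathbf 1)=\psi(p)$. For distinct u and v, consider

$$\psi(p+\chi_u)+\psi(p+\chi_v)-\psi(p)-\psi(p+\chi_u+\chi_v).$$

Since g is submodular, the first term of (3.1) contributes an integer greater than −2. The second term contributes a second difference of $t\mapsto\binom{|t|+1}{2}$, which is at least 1. Hence ψ is L-convex, and φ is integer-valued and M-convex by Theorem 2.1(b).

Let $p'\in P_R$ and $p=\lfloor p'\rfloor\in P_{R+1}$. For every $X\subseteq V$,

$$|\psi_p(X)-g_p(X)/\alpha|\le\delta,\qquad\text{where }\ \delta=1+\frac{n^2}{4}(R+2).$$

Decompose $p'-p$ along the chain of its upper level sets. By Lemma 2.2, $B_\phi(p')$ and $B_f(p')$ are the sets of integer points of the faces of $\mathbf B(\psi_p)$ and $\mathbf B(g_p)$ given by this chain. Let $\hat\psi$ and $\hat g$ be the submodular functions of these faces. By (F1), $|\alpha\hat\psi-\hat g|\le2n\alpha\delta$, and both functions vanish at V.

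By (F2), for each $y\in B_\phi(p')$ the distance from αy to $B_f(p')$ is at most $4n\alpha\delta\le\alpha n^3(R+3)$. □

Applying the theorem to $f[-p^\circ]$ centers the construction at any integer potential $p^\circ$. The error is thus polynomial in n once the potential is known to within a polynomial in n. The next section shows that such knowledge is necessary.

## 4 Lower Bounds for Six Variables

### 4.1 Prescribing the Sets of Minimizers

We build the hard functions through their conjugates. Partition V into sets C and I, and write a potential as a pair consisting of its parts on C and on I. In Sections 4 and 5, the vector q is always integral.

**Lemma 4.1.** *Let D be a positive integer. Suppose that $\Gamma:2^C\times\mathbf Z^I\to\mathbf Z$ is submodular on $2^C\times[-D-2,D+2]^I$ and satisfies*

$$\Gamma(C,q)=\Gamma(\emptyset,q-\mathbf 1). \tag{4.1}$$

*For $p=(\mathbf 0,q)$ with $q\in[0,D]^I$, put*

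$$g_p(S\cup Y)=\Gamma(S,q+\chi_Y)-\Gamma(\emptyset,q)\qquad(S\subseteq C,\ Y\subseteq I),$$

*and let L be the largest absolute value of all these numbers. Then there is an integer-valued M-convex function f for which (2.1) holds at each such p. Its marginal costs are at most D + 1, and its domain consists of the integer points of $[-L,L]^V$ with $x(V)=0$.*

*Proof.* Let $\mathcal D$ be the set of integer potentials with spread at most D + 1 on V and at most 1 on C. It is a sublattice of $\mathbf Z^V$. Each $p\in\mathcal D$ has the form $(\chi_S,q)+k\mathbf 1$, and we put $g(p)=\Gamma(S,q)$. This is well defined by (4.1). Put $g=+\infty$ outside $\mathcal D$.

The covering relations of $\mathcal D$ are unit steps. To see this, let $p\le p'$ be distinct members, and choose v with $p(v)<p'(v)$ and $p(v)$ smallest. Every w satisfies $p(w)=p'(w)$ or $p(w)\ge p(v)$. Hence $p(v)+1-p(w)\le\max\{p'(v)-p'(w),1\}$, and $p+\chi_v\in\mathcal D$.

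Now let $p=(\chi_S,q)+k\mathbf 1\in\mathcal D$ with $S\ne C$. If $w\in C$ and $p+\chi_w\in\mathcal D$, then $w\notin S$. Every unit square of $\mathcal D$ is therefore a translate along $\mathbf 1$ of a unit square of $2^C\times[-D-2,D+2]^I$. It follows that g is L-convex.

By Theorem 2.1(b), the conjugate of g is an integer-valued M-convex function. It is finite exactly when $x(V)=0$, and its marginal costs are at most D + 1. Lemma 2.2 applies at each p in the statement, and all the sets (2.1) lie in $[-L,L]^V$. Restricting the conjugate to this box gives f. □

### 4.2 A Table That Cannot Be Rounded

A *table of side N* is a map $\theta=(\theta_1,\theta_2,\theta_3)$ from $\{0,\dots,N-1\}^3$ to $\mathbf Z^3$ with $\theta_1+\theta_2+\theta_3=0$. A *line in direction i* is obtained by fixing the two coordinates other than the i-th. Given a set of *marked* lines, we call a table *admissible* if $\theta_i$ is constant on every marked line in direction i, for i = 1, 2, 3.

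**Lemma 4.2.** *Let h ≥ 1 and N = 12h + 3. There are a set of at most 7N marked lines and an admissible table θ of side N with $\|\theta\|_\infty\le2^h\alpha$ such that every admissible table θ′ satisfies*

$$\|\alpha\theta'-\theta\|_\infty\ge2^h\alpha/18.$$

*Proof.* Consider the simplicial complex with vertices $v_{k,i}$, for $0\le k\le h$ and $i\in\mathbf Z/3\mathbf Z$, and with the following triangles for $1\le k\le h$:

$$\{v_{k,i},v_{k-1,2i},v_{k-1,2i+1}\},\quad\{v_{k,i},v_{k-1,2i+1},v_{k-1,2i+2}\},\quad\{v_{k,i},v_{k,i+1},v_{k-1,2i+2}\}.$$

It has 3h + 3 vertices, N edges and 9h triangles. A *cocycle* is an antisymmetric integer function ω on the oriented edges that sums to zero around each triangle. We set $\omega(v,v)=0$ and write

$$c_{k,i}=\omega(v_{k,i},v_{k,i+1}),\qquad\pi_k(\omega)=c_{k,0}+c_{k,1}+c_{k,2}.$$

The three displayed triangles give

$$c_{k,i}=c_{k-1,2i}+c_{k-1,2i+1}+\omega(v_{k,i},v_{k-1,2i})-\omega(v_{k,i+1},v_{k-1,2i+2}).$$

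The last two terms cancel when we sum over i. Hence every cocycle satisfies $\pi_k=2\pi_{k-1}$, and so

$$\pi_h=2^h\pi_0. \tag{4.2}$$

Let $a=\lfloor\alpha/2\rfloor$. Define a particular cocycle ω by $(c_{0,0},c_{0,1},c_{0,2})=(a,0,0)$ and, for k ≥ 1,

$$\omega(v_{k,i},v_{k-1,2i})=0,\qquad\omega(v_{k,i},v_{k-1,2i+1})=c_{k-1,2i},$$

$$\omega(v_{k,i},v_{k-1,2i+2})=c_{k,i}=c_{k-1,2i}+c_{k-1,2i+1}.$$

Its values are at most $2^ha$ in absolute value.

Label the three axes of the table by the vertices, the edges and the triangles, respectively. Unused positions receive dummy labels that are incident to nothing. Mark a line if its two fixed labels are incident. This marks $2N+54h\le7N$ lines.

Choose a vertex $o(\sigma)$ of each edge and each triangle σ. At a cell (v, e, t), put

$$\theta_1=\omega(o(e),o(t))\ \text{ if }e\subset t,\qquad\theta_2=\omega(o(t),v)\ \text{ if }v\in t,\qquad\theta_3=\omega(v,o(e))\ \text{ if }v\in e.$$

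If all three conditions hold, the three values sum to zero because ω is a cocycle. Otherwise, choose one unspecified entry to make the sum zero and set any other to zero. The resulting table is admissible, and $\|\theta\|_\infty\le2^{h+1}a\le2^h\alpha$.

Let θ′ be any admissible table, and denote its value on a marked line by the two fixed labels. For an edge $e=\{v,v'\}$, define

$$\omega'(v,v')=\theta'_3(v,e)-\theta'_3(v',e).$$

For every triangle $t\supset e$ this equals $\theta'_2(v',t)-\theta'_2(v,t)$, so ω′ is a cocycle. The same formula applied to θ returns ω. By (4.2),

$$|\alpha\pi_h(\omega')-\pi_h(\omega)|=2^h\,|\alpha\pi_0(\omega')-a|\ge2^ha\ge2^h\alpha/3.$$

The expression on the left is the absolute value of a signed sum of six entries of $\alpha\theta'-\theta$. This proves the lemma. □

### 4.3 The Hard Function

Fix an integer E ≥ 2, and apply Lemma 4.2 with $h=\lceil\log_2(37E)\rceil$. Then $N=O(\log E)$, and

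$$\text{no admissible table }\theta'\text{ of side }N\text{ satisfies }\|\alpha\theta'-\theta\|_\infty\le2\alpha E. \tag{4.3}$$

Let T be a positive integer, to be chosen later, and put D = NT − 1. Extend θ and the marking periodically to $\{0,\dots,D\}^3$. This grid consists of T³ *tiles* of side N and has at most 7NT² marked lines.

Let $C=\{1,2,3\}$, and let I be a disjoint set of three elements, with coordinates $q=(q_1,q_2,q_3)$. We define $u(S,q)$ for $S\subseteq C$ and q in the grid. Put

$$u(\emptyset,q)=u(C,q)=u(\{1\},q)=0,\qquad u(\{2\},q)=-\theta_3(q),\qquad u(\{3\},q)=\theta_2(q).$$

For each cyclic shift (i, j, k) of (1, 2, 3), we then have $\theta_i(q)=u(\{j\},q)-u(\{k\},q)$. Let $q^t$ denote q with $q_i$ replaced by t, and put

$$u(\{j,k\},q)=u(\{j\},q)+\sum_{0\le t<q_i}\max\{0,\ \theta_i(q^t)-\theta_i(q^{t+1})\}.$$

Both $u(\{j,k\},q)-u(\{j\},q)$ and $u(\{j,k\},q)-u(\{k\},q)$ are nondecreasing in $q_i$. Both are constant on each marked line in direction i. Extend u to $q\in\mathbf Z^3$ by truncating each coordinate to [0, D], which preserves the monotonicity. We have $|u|\le U$, where $U=3\cdot2^h\alpha D$.

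Let $\beta_i(S)=1$ for $S=C\setminus\{i\}$, and $\beta_i(S)=|S|$ for all other S. With Λ = 4U, define

$$\rho(S,q)=2\Lambda(D+2)\,|S|\,(3-|S|)-\Lambda\sum_iq_i\,\beta_i(S)-u(S,q),$$

$$\Gamma(S,q)=3\Lambda\sum_i\frac{q_i(q_i+1)}2+\Lambda\sum_{i<j}(q_i-q_j)^2+\rho(S,q).$$

**Lemma 4.3.** *The function Γ satisfies the hypotheses of Lemma 4.1, with $L=O(\alpha ED^2)$.*

*Proof.* Since $\rho(\emptyset,q)=0$ and $\rho(C,q)=-3\Lambda\sum_iq_i$, (4.1) holds. We check that all mixed second differences are nonpositive.

- For $q_i$ and $q_j$ with $i\ne j$, the mixed difference is at most $-2\Lambda+4U\le0$.
- For two elements of C, the mixed difference of each $\beta_i$ has absolute value at most 1. That of Γ is therefore at most $-4\Lambda(D+2)+3\Lambda(D+2)+4U\le0$.
- For $q_i$ and the addition of w to S, there are two cases. If $S\cup\{w\}\ne C\setminus\{i\}$, then $\beta_i$ increases by at least 1, and the mixed difference is at most $-\Lambda+4U=0$. If $S\cup\{w\}=C\setminus\{i\}$, then $\beta_i$ is unchanged, and the mixed difference is nonpositive by the monotonicity noted above.

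Finally, $L=O(\Lambda D)=O(\alpha ED^2)$. □

Let f be the function given by Lemma 4.1. For $p=(\mathbf 0,q)$ with q in the grid and for $S\subseteq C$, we have $g_p(S)=\rho(S,q)$. We shall use two properties of ρ, valid for each cyclic shift (i, j, k).

**(P1)** $\rho(\{k\},q)-\rho(\{j\},q)=\theta_i(q)$.

**(P2)** For $w\in\{j,k\}$, the difference $\rho(\{j,k\},q)-\rho(\{w\},q)$ is constant on each marked line in direction i.

### 4.4 A Nearly Linear Lower Bound

**Theorem 4.4.** *There are absolute constants c > 0 and $R_0$ with the following property. For n ≥ 6, α ≥ 2 and $R\ge R_0$, there is an integer-valued M-convex function f, with marginal costs at most R and domain of $\ell_\infty$-diameter at most αR³, such that*

(a) *f has no α-scaling over $P_R$ with error at most $cR/\log^2R$;*

(b) *f has no integer-valued α-scaling over $P_R\cap\mathbf Z^V$ with error at most $cR/\log^2R$.*

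*Proof.* By (O2), let n = 6. Take the function f of Section 4.3 with $E=\lceil cR/\log^2R\rceil$ and T = 57NE. Then $D=O(E\log^2E)$. For small c and large R, we have D + 1 ≤ R and $2L\le\alpha R^3$.

Suppose that φ is a scaling as in (a) or (b). By (O1) we may assume that its domain is bounded. Let ψ be its conjugate. For $p=(\mathbf 0,q)$ with q in the grid and for $S\subseteq C$, define the integer

$$\rho'(S,q)=\max\{y(S)\mid y\in B_\phi(p)\}.$$

We first show that

$$|\rho'(S,q)-\rho(S,q)/\alpha|\le E. \tag{4.4}$$

Let y attain the maximum. Then also $y\in B_\phi(p+\varepsilon\chi_S)$ for some $\varepsilon\in(0,1]$. In case (b), Lemma 2.2 allows us to take ε = 1. Thus (S) applies to y at both potentials.

The maximum of $x(S)$ over $B_f(p)$ is $\rho(S,q)$, which gives $\alpha y(S)\le\rho(S,q)+\alpha E$. For $x\in B_f(p)$ and $x'\in B_f(p+\varepsilon\chi_S)$, adding the two optimality inequalities shows that $x'(S)\ge x(S)$. Hence $x'(S)\ge\rho(S,q)$, which gives $\alpha y(S)\ge\rho(S,q)-\alpha E$. This proves (4.4).

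For a cyclic shift (i, j, k) and $w\in\{j,k\}$,

$$\rho'(\{j,k\},q)-\rho'(\{w\},q)=\lim_{\varepsilon\downarrow0}\frac{\psi(\varepsilon\chi_{\{j,k\}},q)-\psi(\varepsilon\chi_w,q)}{\varepsilon}.$$

By Theorem 2.1(a), this integer is nonincreasing in $q_i$. On a marked line in direction i, it stays within 2E of a constant, by (P2) and (4.4). It therefore changes at most 4E times along the line. Consequently,

$$\theta'_i(q)=\rho'(\{k\},q)-\rho'(\{j\},q) \tag{4.5}$$

changes at most 8E times along each marked line in direction i.

The total number of such changes is at most $56NET^2<T^3$, so some tile contains none. On that tile θ′ is an admissible table. By (P1) and (4.4), it satisfies $\|\alpha\theta'-\theta\|_\infty\le2\alpha E$, contrary to (4.3). □

### 4.5 Real-Valued Scalings over Integer Potentials

A real-valued φ that is tested only at integer potentials may move the breakpoints of its conjugate slightly, and then (4.4) can fail. We handle this case by reading slopes at a positive distance from $(\mathbf 0,q)$.

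For the next lemma, let f be any function given by Lemma 4.1. Let φ be an α-scaling of f over $P^J=P_{D+1}\cap J^{-1}\mathbf Z^V$, with bounded domain, error at most E and conjugate ψ. Put $W=4L/\alpha+E$, and assume that $J\ge2W/E$.

**Lemma 4.5.** *Let $1\le|X|\le2$ and $2/J\le r\le1$, and let p and $p+r\chi_X$ belong to $P^J$. Suppose that $x(X)=\lambda$ for all $x\in B_f(p+s\chi_X)$ and all s with 0 < s < r. Then the slopes of $s\mapsto\psi(p+s\chi_X)$ are within E of λ/α on $[1/J,\,r-1/J]$, and within W of λ/α on [0, r]. In particular, there are at most 2E breakpoints inside the first interval, and*

$$|\psi(p+r\chi_X)-\psi(p)-r\lambda/\alpha|\le2E. \tag{4.6}$$

*Proof.* The function is convex, and each one-sided derivative at s is the integer $y(X)$ for some $y\in B_\phi(p+s\chi_X)$. Apply (S) at s = 1/J and s = r − 1/J to obtain the first bound. Apply it at s = 0 and s = r to obtain the second, using $|x(X)-\lambda|\le4L$ on dom f. Integration bounds the left-hand side of (4.6) by $E+2W/J\le2E$. □

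**Theorem 4.6.** *There is an absolute constant $R_1$ such that the following holds for n ≥ 6, α ≥ 2 and $R\ge R_1$. Some integer-valued M-convex function, with marginal costs at most R and domain of $\ell_\infty$-diameter at most αR, has no α-scaling over $P_R\cap\mathbf Z^V$ with error at most $R^{1/7}$.*

*Proof.* Let n = 6 and $E=\lceil R^{1/7}\rceil$. Take the function f of Section 4.3 with

$$Q=36N^3E+2,\qquad T=336NEQ.$$

Let J be the least multiple of 2Q with $J\ge2W/E$. Up to factors polylogarithmic in E, we have $D=O(E^2)$, $L=O(\alpha E^5)$ and $J=O(E^4)$. Hence $J(D+1)\le R$ and $2L\le\alpha R$ for large R.

We claim that Jf is the required function. If it is not, then (O1) and (O3) provide φ and ψ as in Lemma 4.5. Consider the Q − 2 intervals

$$[l/Q,\,(l+1)/Q]\qquad(1\le l\le Q-2).$$

We discard pairs consisting of a tile and an interval for two reasons.

First, let $\emptyset\ne S\subsetneq C$ and let q be in the grid. By (2.1), Lemma 4.5 applies to $r\mapsto\psi(r\chi_S,q)$ on [0, 1] with $\lambda=\rho(S,q)$. Discard a pair if one of these functions, with q in the tile, has a breakpoint inside the interval. For each tile this discards at most $12N^3E$ intervals, which is one third of them.

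Second, for a cyclic shift (i, j, k), $w\in\{j,k\}$ and $r\in\{1/Q,\dots,(Q-1)/Q\}$, put

$$G_{i,w}(q,r)=\psi(r\chi_{\{j,k\}},q)-\psi(r\chi_w,q).$$

This is nonincreasing in $q_i$ by submodularity. Let w′ be the other element of {j, k}. For 0 < s < r we have

$$r\chi_w+s\chi_{w'}=(r-s)\chi_w+s\chi_{\{j,k\}}.$$

By (2.1), Lemma 4.5 therefore applies with $X=\{w'\}$ and $\lambda=\rho(\{j,k\},q)-\rho(\{w\},q)$. By (P2) and (4.6), $G_{i,w}(\cdot,r)$ decreases by at most 4E along a marked line in direction i. Call a step of this line *large* for (w, r) if the decrease at that step is at least 1/Q. There are at most 4EQ such steps.

Discard a pair if the tile contains a step of a marked line that is large for some w and some endpoint r of the interval. For each interval this discards at most $7NT^2\cdot4\cdot4EQ=T^3/3$ tiles.

Some pair of a tile and an interval $[r,r+1/Q]$ remains. For q in the tile, let $\rho'(S,q)$ be the slope of $s\mapsto\psi(s\chi_S,q)$ on this interval. It is an integer and satisfies (4.4). Moreover,

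$$\rho'(\{j,k\},q)-\rho'(\{w\},q)=Q\,\big[G_{i,w}(q,r+1/Q)-G_{i,w}(q,r)\big].$$

At a step of a marked line in direction i within the tile, the right-hand side changes by Q times the difference of two numbers in [0, 1/Q). This change is an integer, so it is zero. Thus (4.5) defines an admissible table on the tile, and (P1) and (4.4) again contradict (4.3). □

## 5 Four Variables

It remains to show that Theorem 3.1 fails for n = 4 with any constant in place of 9. For a matrix A, let A[a, b] denote the sum of the entries lying in its first a rows and first b columns.

**Lemma 5.1.** *For every α ≥ 2 and E ≥ 1, there is a square nonnegative integer matrix A with the following property. No nonnegative integer matrix A′ of the same size satisfies $|A'[a,b]-A[a,b]/\alpha|\le4E$ for all a and b.*

*Proof.* Suppose that A′ always exists. Start from the all-one matrix of order $N=\alpha^k$ and pass from A to A′ a total of k times. The errors form a geometric series, so the resulting matrix $A_k$ satisfies $|A_k[a,b]-ab/N|\le8E$.

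Divide the unit square into N² equal cells, and place in the interior of each cell as many points as the corresponding entry of $A_k$. Every box $[0,s)\times[0,t)$ contains a number of points within 8E + 2 of Nst. The total number N′ of points is within 8E of N. Thus every such box contains a number of points within 16E + 2 of N′st.

By Schmidt's theorem [17], for any N′ points some such box has a deviation $\Omega(\log N')$. This is a contradiction for large k. □

**Theorem 5.2.** *For every n ≥ 4, α ≥ 2 and E, some integer-valued M-convex function with bounded domain has no α-scaling over $\mathbf Z^V$ with error at most E.*

*Proof.* We may assume that n = 4 and that E is a positive integer. Let A be the matrix of Lemma 5.1 and N its order. Put

$$Q=32E,\qquad l_0=2E(N+1)^2+1,\qquad T=9ENQ^{l_0},\qquad D=NT.$$

Let $\bar A$ consist of T copies of A side by side, and let U be the sum of its entries. For $q\in\mathbf Z^2$, let u(q) be the sum of the entries $\bar A(a,b)$ with $a\le q_1$ and $b\le q_2$. Write Δ for the mixed second difference in $q_1$ and $q_2$. Then $0\le u\le U$ and $\Delta u\ge0$.

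With $C=\{1,2\}$ and |I| = 2, define

$$\rho(S,q)=U|S|(2-|S|)-U|S|(q_1+q_2)-\begin{cases}u(q)&(S=\{1\}),\\0&(\text{otherwise}),\end{cases}$$

$$\Gamma(S,q)=Uq_1(q_1+1)+Uq_2(q_2+1)+\rho(S,q).$$

Condition (4.1) holds. The mixed difference of Γ is −Δu or 0 for the two coordinates of q, and −2U + u for the two elements of C. For one variable of each kind it is at most −U + U. Hence Lemma 4.1 gives a function f.

Let $W=4L/\alpha+E$, and take an integer $J\ge32WQ^{l_0+1}$. Suppose that Jf has an α-scaling over $\mathbf Z^V$ with error at most E. By (O1) and (O3), we obtain φ and ψ as in Lemma 4.5. Put $\Psi(q,r)=\psi(r\chi_1,q)$. Submodularity gives $\Delta\Psi(q,r)\le0$ for every r.

*Choice of a copy of A.* For $0\le q_1<N$ and $0\le q_2\le D$, apply Lemma 4.5 to the unit segment from $(\mathbf 0,q)$ in the direction of $q_1$. Here $\lambda=2U(q_1+1)$, which does not depend on $q_2$. By (4.6),

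$$\sum_{q_2=0}^{D-1}|\Delta\Psi(q,0)|\le4E.$$

Summing over $q_1$, we find a copy of A on all of whose cells $|\Delta\Psi(q,0)|\le4EN/T$. From now on, q ranges over the (N + 1)² corners of the cells of this copy.

*Choice of r.* By Lemma 4.5, each $\Psi(q,\cdot)$ has at most 2E breakpoints inside $[1/J,1-1/J]$. Hence there is $r=Q^{-l}$ with $1\le l\le l_0$ such that all these functions are affine on $[r/Q,r]$. Let $\rho'(q)$ be the integer slope there. It satisfies

$$|\rho'(q)-\rho(\{1\},q)/\alpha|\le E. \tag{5.1}$$

The slopes of $\Psi(q,\cdot)$ differ from $\rho'(q)$ by at most 2E on $[1/J,r/Q]$, and by at most 2W on $[0,1/J]$. Therefore

$$\Big|\rho'(q)-\frac{\Psi(q,r)-\Psi(q,0)}r\Big|\le\frac{2E}Q+\frac{2W}{Jr}\le\frac18.$$

On each cell of the copy, it follows that

$$\Delta\rho'\le\frac12+\frac{\Delta\Psi(\cdot,r)-\Delta\Psi(\cdot,0)}r\le\frac12+\frac{4EN}{Tr}<1.$$

Since Δρ′ is an integer, $A'=-\Delta\rho'$ is a nonnegative integer matrix of order N. Each $A'[a,b]$ is a signed sum of four values of ρ′, and the same signed sum of values of $\rho(\{1\},\cdot)$ equals $A[a,b]$. By (5.1), $|A'[a,b]-A[a,b]/\alpha|\le4E$ for all a and b. This contradicts the choice of A. □

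Theorems 3.1 and 5.2 together give the following.

**Corollary 5.3.** *Fix n and α ≥ 2. There is a constant E such that every integer-valued M-convex function of n variables with bounded domain in $\{x\mid x(V)=0\}$ has an α-scaling over $\mathbf Z^V$ with error at most E if and only if n ≤ 3. The same holds with $\mathbf R^V$ in place of $\mathbf Z^V$.* □

## References

[1] De Loera, J. A., Onn, S. (2006): All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806–821

[2] Edmonds, J., Giles, R. (1977): A min-max relation for submodular functions on graphs. Ann. Discrete Math. **1**, 185–204

[3] Edmonds, J., Karp, R. M. (1972): Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM **19**, 248–264

[4] Fleischer, L., Iwata, S., McCormick, S. T. (2002): A faster capacity scaling algorithm for minimum cost submodular flow. Math. Program. **92**, 119–139

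[5] Fujishige, S. (2005): Submodular Functions and Optimization, 2nd ed. Elsevier, Amsterdam

[6] Iwata, S. (1997): A capacity scaling algorithm for convex cost submodular flows. Math. Program. **76**, 299–308

[7] Iwata, S., Moriguchi, S., Murota, K. (2005): A capacity scaling algorithm for M-convex submodular flow. Math. Program. **103**, 181–202. Numbering follows the report METR 2003-42, University of Tokyo

[8] Iwata, S., Shigeno, M. (2003): Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization. SIAM J. Optim. **13**, 204–211

[9] Milgrom, P., Strulovici, B. (2009): Substitute goods, auctions, and equilibrium. J. Econ. Theory **144**, 212–247

[10] Moriguchi, S., Murota, K. (2003): Capacity scaling algorithm for scalable M-convex submodular flow problems. Optim. Methods Softw. **18**, 207–218

[11] Moriguchi, S., Murota, K., Shioura, A. (2002): Scaling algorithms for M-convex function minimization. IEICE Trans. Fundamentals **E85-A**, 922–929

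[12] Moriguchi, S., Murota, K., Tamura, A., Tardella, F. (2019): Scaling, proximity, and optimization of integrally convex functions. Math. Program. **175**, 119–154

[13] Murota, K. (1999): Submodular flow problem with a nonseparable cost function. Combinatorica **19**, 87–109

[14] Murota, K. (2003): Discrete Convex Analysis. SIAM, Philadelphia

[15] Murota, K. (2019): A survey of fundamental operations on discrete convex functions of various kinds. arXiv:1907.09161

[16] Newman, A. (2019): Small simplicial complexes with prescribed torsion in homology. Discrete Comput. Geom. **62**, 433–460

[17] Schmidt, W. M. (1972): Irregularities of distribution, VII. Acta Arith. **21**, 45–50

[18] Shioura, A., Tamura, A. (2015): Gross substitutes condition and discrete concavity for multi-unit valuations: a survey. J. Oper. Res. Soc. Japan **58**, 61–103
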